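# On the Value of Look-Ahead for Destroying the $k$-Core in Random Regular Graphs of Large Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many removals a sequential attack on the $k$-core can save by looking $L$ rounds into the avalanche that each removal would cause. We answer this for random $d$-regular graphs on $N$ nodes, with $r=d-k+1\ge2$ fixed, as $N\to\infty$ and then $d\to\infty$. The attacks are adaptive priority rules: the priority of a node may be any function of the past deletions and of the edges met in the first $L$ rounds of its own avalanche. For fixed $L\ge1$, with probability tending to one, every such rule removes at least $(c_r-o(1))\,Nd^{-r/(r-1)}\ln^{(L+1)}d/\ln d$ nodes, where $\ln^{(L+1)}$ is the iterated logarithm and $c_r$ is explicit. The greedy rule attains this bound. Consequently the WEAK-NEIGHBOR heuristic is asymptotically optimal among nearest-neighbor priority rules when $k=d-1$. For fixed $d-k\ge2$ we show that another nearest-neighbor rule beats it by a factor that diverges with $d$.

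## I. Introduction

In many networks a node keeps working only while enough of its neighbors do, so a few well-placed failures can bring down the whole system. How much does an attacker need to see in order to place them well?

The usual model is the $k$-core, the subgraph left after repeatedly trimming nodes of degree below $k$. A set of nodes is *contagious* if its removal leaves an empty $k$-core. On a $d$-regular graph a node is trimmed once $r=d-k+1$ of its neighbors are gone, which is bootstrap percolation with threshold $r$. For fixed $r$ and large $d$ the relevant scales are

$$T=N\left(\frac{(r-1)!}{d^{r}}\right)^{1/(r-1)},\qquad T_0=\Big(1-\frac1r\Big)T .$$

Balogh and Pittel [1] found when a random set is contagious in a random regular graph. Janson, Łuczak, Turova and Vallier [2] showed that the critical size is $T_0$ in Erdős–Rényi graphs of large mean degree $d$. Careful choices do better in those graphs. Coja-Oghlan, Feige, Krivelevich and Reichman [3] obtained $O(T\ln\ln d/\ln d)$ for $r=2$. Feige, Krivelevich and Reichman [4] proved that the minimum has order $T/\ln d$, and Angel and Kolesnik [5] improved the constant in the lower bound. For random regular graphs, Guggiola and Semerjian [6] predicted the minimum by the cavity method.

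Scalable heuristics, such as CoreHD [7] and CI-TM [8], remove one node at a time according to a local score. Schmidt, Pfister and Zdeborová [9] analyzed CoreHD by differential equations and proposed several nearest-neighbor refinements, of which WEAK-NEIGHBOR did best in their experiments. They left open whether any nearest-neighbor method beats it, and how best to use information up to a given distance. Zhou's algorithm [10] does better in experiments, but it relies on message passing.

Differential equations evaluate one rule at a time. We know of no earlier lower bound for a whole class of such attacks, beyond the bounds on the minimum itself. Here we ask what each further round of look-ahead is worth when it is used as well as possible.

### A. Summary of our contribution

All results concern random $d$-regular graphs with $r\ge2$ fixed and the priority rules of Algorithm 1 below. They hold in probability as $N\to\infty$ and then $d\to\infty$.

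*a. Each round of look-ahead is worth one more logarithm.* Every rule without look-ahead, including CoreHD, removes $(1+o(1))T_0$ nodes. With fixed look-ahead $L\ge1$, the best achievable number is

$$(1+o(1))\Big(1-\frac1r\Big)^2\,\frac{\ln^{(L+1)}d}{\ln d}\;T ,$$

and the greedy rule achieves it (Theorem 1).

*b. A dichotomy for WEAK-NEIGHBOR.* For $r=2$, no nearest-neighbor priority rule improves on its leading term. For $r\ge3$ it needs at least order $T$ removals, whereas the CoreHD-CRITICAL rule of [9] needs only order $T\ln\ln d/\ln d$ (Theorem 2).

*c. Unseen parts of avalanches are nearly unbiased.* The main tool is Lemma 2. It bounds the total bias that a rule can create beyond its horizon by the number of adjacency lists in the views it selects.

Our rules are a version of the adaptive priority algorithms of Borodin, Nielsen and Rackoff [11]. The proof of Lemma 2 combines switchings [12] with the idea behind the average sensitivity bound for narrow DNF formulas [13]: a change of outcome must be witnessed by a satisfied term. The function $y-y^r/r$ that appears below comes from [2], and our first-moment counts extend those of [3, 4].

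Section II treats general look-ahead, and Section III treats the nearest-neighbor heuristics. The lemmas are proved in the appendix.

## II. The analysis of rules with look-ahead

Let $\mathcal G$ be a uniformly random simple $d$-regular graph on $N$ nodes. A set $A$ is *closed* if no node outside it has $r$ or more neighbors in it. The set of deleted nodes is closed whenever trimming has finished.

For a closed set $A$ and $v\notin A$, define the *generations* of the avalanche of $v$ as follows. Put $V_0=\{v\}$, and let $V_{g+1}$ consist of the nodes outside $A\cup V_0\cup\dots\cup V_g$ with at least $r$ neighbors in that union. The nodes of $V_0,\dots,V_{L-1}$ are *inner*. The *view* of $v$ consists of $v$ and all edges of the core incident with an inner node. It determines $V_0,\dots,V_L$. For $L=0$ it is just $v$, and for $L=1$ it is the adjacency list of $v$.

> **Algorithm 1: a rule with look-ahead $L$.**
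> Start with $\mathcal D=\emptyset$. While the core is nonempty:
> 1. Rank all views that could occur, using only private randomness and the history. The history consists of the earlier selections and all edges incident with deleted nodes.
> 2. Select the node whose actual view ranks highest, and add it to $\mathcal D$.
> 3. Remove this node and trim the graph to its $k$-core.

The selected nodes are called *seeds*. The ranking may use node labels and unlimited computation. About the views of unselected nodes, the rule learns only that they ranked lower.

The history determines all current degrees. So CoreHD, which selects a random node of largest degree, has look-ahead $0$. Any score based on the degrees of a node and of its neighbors has look-ahead $1$. Counting paths of at most $L$ nodes of degree $k$ leaving $v$, which is the idea of CI-TM, needs look-ahead $L$.

A rule is *greedy* if the seed's value of $|V_0|+\dots+|V_L|$ is always at least that of every node of degree $d$ in the core. For $L=0$ every rule is greedy.

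Throughout, $o(\cdot)$ refers to the limit $N\to\infty$ followed by $d\to\infty$, and $o_N(\cdot)$ to $N\to\infty$ at fixed $d$. The constants $c,C>0$, and those in $O(\cdot)$, depend only on $r$. We ignore rounding of quantities of order $N$. Write $\ell_1=\ln d$, $\ell_{i+1}=\ln\ell_i$, and

$$\ell=\ell_{L+1},\qquad m_0=\frac{2T\ell}{\ln d},\qquad \delta=d^{-1/(4r)},\qquad \mu=\frac{d^2T}{N}.$$

We allow $L$ to depend on $d$, and always assume $\ell\to\infty$.

### A. Reduction to an exposure process

Number the half-edges at each node at random, so that $\mathcal G$ becomes a uniformly random simple pairing. Fix the private randomness of the rule. We expose edges as the algorithm runs, and call unexposed half-edges *free*.

A node is *doomed* if it is a seed or has at least $r$ exposed edges. It is *critical* if it is not doomed and has exactly $r-1$ exposed edges. It is *marked* if it is doomed or critical.

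A *selection* exposes the chosen view. This dooms exactly $V_0\cup\dots\cup V_L$, and we declare the inner nodes *opened*. The other doomed nodes then take turns, smallest label first. In its turn a node exposes the partners of its free half-edges one by one, and is then opened. Each such exposure is a *probe*. When all doomed nodes are opened they form the complement of the core, and the next selection follows. The selections and probe results so far form the *record*.

If all edges of a possible view are present, then it is the actual view of its root, by induction on the generations. Hence each selection picks the highest-ranked view whose edges are all present. We will also use runs in which some views are *barred*, meaning that they are skipped. For these, the rankings are extended arbitrarily to all histories, and a run with no available view ends.

At a given time, let $n_g$ be the total size of generation $g$ over all selections so far, and put $Z=n_0+\dots+n_L$. Let $\Delta$ be the number of doomed nodes and $yT$ the number of opened nodes. Then $\Delta-Z$ counts the probes that landed on critical nodes.

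There are about $y^{r-1}N/d$ critical nodes, so unbiased probes would give $\Delta\approx Z+Ty^r/r$. The probes are biased, however, because each selection reveals that all higher-ranked views are absent.

### B. Rigorous analysis

Let $\Gamma_i(A)$ be the set of nodes outside $A$ with at least $i$ neighbors in $A$.

**Lemma 1.** *Fix $\varepsilon\in(0,1)$. For large $d$, the following hold with probability $1-o_N(1)$.*

*(a) All eigenvalues except the largest have modulus at most $2\sqrt d$. In particular, every set $A$ spans at most $(d|A|/N+2\sqrt d)|A|/2$ edges.*

*(b) For $T\le s\le2T\ln d$, every set of at most $s$ nodes spans at most $(r+1)s$ edges.*

*(c) If $|A|=yT\le2T\ln d$, then $|\Gamma_{r-1}(A)|=(y^{r-1}+O(\delta))N/d$ and $|\Gamma_r(A)|=O(\delta)N/d$. Moreover, $\Gamma_{r-1}(A)$ spans at most $C(1+y)^{2r}N/d$ edges.*

*(d) Let $s=yT$ with $1\le y\le2\ln d$, and let $1\le m,x\le s$. Suppose $S,X\subseteq A$ with $|A|\le s$, $|S|\le m$ and $|X|\le x$. Suppose $A$ is ordered so that each node of $A\setminus S$ has at least $r$ earlier neighbors. If $t$ nodes of $A\setminus S$ have an earlier neighbor in $X$, then*
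$$t\ln(s/x)\le m\ln(eN/m)+Cs\ln(2y).$$

*(e) If removing at most $m_0$ nodes and trimming deletes at least $\ell T$ nodes, then it deletes all nodes.*

*(f) Let $L\ge1$. If $A$ is closed and $|A|=yT$ with $1/\ln d\le y\le\ell$, then some node of degree $d$ in the core has*
$$|V_0|+\dots+|V_L|\ \ge\ j(y):=\frac{(1-\varepsilon)\ln(N/T)}{\ell+r\ln_+(1/y)}.$$

*(g) Let $r\ge3$. In any ordered set of at most $2T$ nodes, at most $\delta T$ members $v$ have more than $10\mu$ neighbors that are adjacent to a member preceding $v$.*

*Proof.* See Appendix A 1. ∎

We call a graph with these properties *typical*.

**Lemma 2.** *Let $1\le\Lambda\le\ln d$ and $m\ge1$. Stop the process as soon as at least $\Lambda T$ nodes are doomed, or just before selection $m+1$. Suppose that on every typical graph the stopped run has at most $Y$ inner nodes. Let $\mathcal E$ be the maximum of $|\Delta-Z-Ty^r/r|$ over the stopped run, and set $\mathcal E=0$ on atypical graphs. Then for every $D\ge2r$,*
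$$\mathbb E\,\mathcal E\le C\Lambda^{2r+1}\Big(DY+\frac TD+\delta T\Big)+o_N(N).$$

*Proof.* See Appendix A 2. ∎

**Theorem 1.** *Fix $r\ge2$ and $\varepsilon>0$, and let $L=L(d)\ge0$ satisfy $\ell_{L+1}\to\infty$. Put*
$$m^*=T_0\quad(L=0),\qquad m^*=\Big(1-\frac1r\Big)^2\frac{\ell_{L+1}}{\ln d}\,T\quad(L\ge1).$$
*Every rule with look-ahead $L$ has $|\mathcal D|\ge(1-\varepsilon)m^*$ with probability $1-o(1)$. Every greedy rule with look-ahead $L$ has $|\mathcal D|\le(1+\varepsilon)m^*$ with probability $1-o(1)$.*

*Proof.* We may assume $\varepsilon<1/4$. Stop the process as in Lemma 2, with $\Lambda=\ell$ and $m=m_0$. A single event dooms $o_N(N)$ nodes, so at most $2\ell T$ nodes are ever doomed. Order them by the time of dooming, and by generation within a selection. Every non-seed then has $r$ earlier neighbors, and every node of generation $g\ge1$ has an earlier neighbor of generation $g-1$.

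*There are few inner nodes.* Let $L\ge1$ and let the graph be typical. We claim that

$$n_g\le 2T\ell^2/\ell_{g+1}\qquad(0\le g<L).\tag{1}$$

For $g=0$ this follows from $n_0\le m_0$. For the inductive step, use (d) with $s=2\ell T$, with $X$ the nodes of generation $g-1$, and with $x=2T\ell^2/\ell_g$. Since $m_0\ln(eN/m_0)\le5T\ell$, we get $n_g(\ell_{g+1}-\ln\ell)\le T\ell^2$, which proves (1).

Summing (1) and using $\ell_L=e^\ell$ bounds the number of inner nodes by $Y=4T\ell^2e^{-\ell}$. Apply Lemma 2 with $D=e^{\ell/2}$. For $L=0$, apply it with $Y=0$ and $D=d$. In both cases, with probability $1-o(1)$ the graph is typical and, throughout the stopped run,

$$\Delta=Z+Ty^r/r+o(T).\tag{2}$$

We work on this event.

*Lower bound.* Suppose $|\mathcal D|\le m:=(1-\varepsilon)m^*$. Then the stopped run reaches $\Delta\ge T$. When this first happens we have $y\le1+o(1)$, so (2) gives $Z\ge T_0-o(T)$. For $L=0$ this contradicts $Z\le|\mathcal D|$.

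For $L\ge1$, apply (d) at that moment with $s=2T$, with $X$ the nodes of generation $L-1$, and with $x=2T\ell^2e^{-\ell}$. This gives
$$n_L(\ell-2\ln\ell)\le m\ln(eN/m)+CT=(1-\varepsilon+o(1))\,T_0\ell .$$
Thus $Z\le Y+n_L\le(1-\varepsilon+o(1))T_0$, again a contradiction.

*Upper bound.* Let $M=\min(|\mathcal D|,m_0)$. By (e), the run is not stopped before selection $M$. Just before that selection $\Delta=yT$, so (2) gives
$$Z\le T(y-y^r/r)+o(T)\le T_0+o(T).$$
For $L=0$ this says $M\le T_0+o(T)$.

For $L\ge1$, suppose selection $i<M$ starts with $y_iT$ deleted nodes and adds $\zeta_i$ to $Z$. At most $1+T/\ln d$ selections have $y_i<1/\ln d$. The others have $\zeta_i\ge j(y_i)$, by greediness and (f). Since $y_{i+1}\ge y_i+\zeta_i/T$ and $\zeta_i=o_N(N)$, these others also satisfy
$$\sum_i\zeta_i\ln_+(1/y_i)\le T\int_0^1\ln(1/y)\,dy+o(T)\le2T .$$
Therefore
$$M\le2+\frac T{\ln d}+\frac{\ell\,(T_0+o(T))+2rT}{(1-\varepsilon)\ln(N/T)}=\frac{1+o(1)}{1-\varepsilon}\,m^* .$$
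In both cases $M<m_0$, so $M=|\mathcal D|$. Since $\varepsilon$ can be arbitrarily small, the theorem follows. ∎

### C. Evaluating the results

For $k=d-1$ the leading terms are as follows.

| Look-ahead | Best fraction of removed nodes |
|---|---|
| $0$ | $1/(2d^2)$ |
| $1$ | $\ln\ln d\,/\,(4d^2\ln d)$ |
| $2$ | $\ln\ln\ln d\,/\,(4d^2\ln d)$ |

For all fixed $r$ and $L$, the greedy rule with look-ahead $L+1$ beats every rule with look-ahead $L$ by a diverging factor. So no rule with bounded look-ahead comes within a constant factor of the minimal contagious set. Theorem 1 also covers growing $L$, and shows that a rule using $O(T/\ln d)$ seeds needs $L\ge\log^*d-O(1)$.

## III. Improving on WEAK-NEIGHBOR

We recall the nearest-neighbor rules of [9]. Degrees are taken in the current core, and ties are broken at random.

- WEAK-NEIGHBOR has two versions. The first maximizes the degree of a node minus the mean degree of its neighbors. The second minimizes the sum of the neighbors' degrees among nodes of largest degree.
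- CoreHDLD maximizes the number of neighbors of smaller degree among nodes of largest degree.
- CoreHD-CRITICAL maximizes the number of neighbors of degree $k$ among nodes of largest degree.

**Theorem 2.** *(i) CoreHD-CRITICAL attains the optimum of Theorem 1 with $L=1$ for every fixed $r\ge2$. For $r=2$, so do CoreHDLD and both versions of WEAK-NEIGHBOR.*

*(ii) For fixed $r\ge3$ and $\eta>0$, CoreHDLD and both versions of WEAK-NEIGHBOR satisfy*
$$\Pr(|\mathcal D|\le\eta T)\le C\sqrt\eta+o(1).$$

*Proof of (i).* The set $V_1$ consists of the neighbors of degree $k$, so CoreHD-CRITICAL is greedy. For $r=2$ all degrees in the core are $d$ or $k$. Then CoreHDLD and the second version of WEAK-NEIGHBOR coincide with CoreHD-CRITICAL. The first version gives score $|V_1|/d$ to a node of degree $d$ and score at most $0$ to any other node, so it is greedy too.

*Proof of (ii).* We may assume $\eta$ is small. Fix a tie-breaking order for each selection. Stop the process as in Lemma 2 with $L=\Lambda=1$ and $m=Y=\eta T$. With $D=\eta^{-1/2}$, the lemma gives $\mathbb E\,\mathcal E\le C\sqrt\eta\,T+o(T)$.

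We must bound $n_1$, the number of pairs formed by a seed and a critical neighbor of it. Call a core node *damaged* if its degree is below $d$. Call a seed *crowded* if it has more than $10\mu$ damaged neighbors when selected. Note that $\mu=\Theta(d^{(r-2)/(r-1)})$.

Selections made with fewer than $T/4$ deleted nodes contribute at most $T/4+d$ pairs. On a typical graph there are at most $\delta T$ crowded seeds, by (g). By (d), with $s=2T$ and $x=\delta T$, they contribute at most $C\eta T+o(T)$ pairs. Let $R$ count the remaining pairs, with $R=0$ on atypical graphs. We show that

$$\mathbb E R\le C\eta T+o(T).\tag{3}$$

*The switching.* Let $(v,v_1)$ be a pair counted by $R$ in a graph $G$, and let $H$ be the record just before $v$ is selected. Nodes of degree $d$ still exist, and $v$ is one of them. For the first version of WEAK-NEIGHBOR, this is because a damaged uncrowded node has score at most $-1+O(\mu/d)<0$.

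By (a), there are between $dT/(8r)$ and $dT$ damaged nodes, and at least $c\mu N$ edges join them to undamaged nodes. Choose $r-1$ such edges $u_iw_i$, with $u_i$ damaged, at distance more than $3$ from $v$ and from one another. Choose also distinct undamaged neighbors $v_2,\dots,v_{r-1}$ of $v$. There are at least

$$c\,d^{r-2}(\mu N)^{r-1}\tag{4}$$

choices. Replace each pair of edges $vv_i,\ u_iw_i$ by $vu_i,\ v_iw_i$. The result is a simple graph $G'$.

Compare priorities in $G$ and $G'$ along $H$. Each $v_i$ and $u_i$ trades one undamaged neighbor for another, so its priority is unchanged. For $i\ge2$, the node $w_i$ receives an undamaged neighbor, so its priority does not rise. Only $v$ and $w_1$ can gain priority, and none of the switched nodes is selected in $H$. Hence the run on $G'$ with $v$ and $w_1$ barred reproduces $H$.

At the end of $H$, the node $v$ has traded one neighbor of degree $d-r+1$, and $r-2$ undamaged ones, for $r-1$ damaged neighbors. Under each of the three rules its priority has not fallen. So it beats every node except possibly $w_1$.

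It follows that the run on $G'$ follows $H$ until it selects $v$ or $w_1$, and that one of two cases holds.

1. The run on $G'$ selects $v$, and the run with only $v$ barred reproduces $H$.
2. The run on $G'$ selects one of $v,w_1$, and the run with that node barred selects the other.

*Counting backwards.* Fix a typical $G'$. In case 1 there are at most $\eta T$ choices of $v$. The node $v_1$ is marked in the run with $v$ barred, so by (c) there are at most $CN$ choices of the edge $v_1w_1$. In case 2 there are at most $2T^2$ choices of $(v,w_1)$, and then $d$ choices of $v_1$.

In both cases we now know a run that reproduces $H$. In it, the set of damaged or deleted neighbors of $v$ grows with time. At $H$ this set contains all the $u_i$ and has size at most $11\mu$. So the $u_i$ belong to it at the last time its size is at most $11\mu$, which leaves at most $(11\mu)^{r-1}$ choices. The edges $v_iw_i$ with $i\ge2$ have at most $(Nd)^{r-2}$ choices.

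These data determine $G$ and the switching. Dividing their number by (4) gives $C\eta T+CT^2d/N$. Atypical graphs $G'$ contribute $o_N(N)$, since each admits at most $Nd^{r-1}(Nd)^{r-1}$ backward choices. As $Td/N=o(1)$, this proves (3).

Finally, suppose the graph is typical and $|\mathcal D|\le\eta T$. Then the stopped run reaches $\Delta\ge T$, and therefore
$$\mathcal E+R\ge T_0-T/4-C\eta T-o(T)\ge T/4 .$$
Markov's inequality completes the proof. ∎

The proof shows what goes wrong for $r\ge3$. WEAK-NEIGHBOR gives as much credit to $r-1$ slightly damaged neighbors as to one critical neighbor, and slightly damaged nodes are far more common.

## IV. Conclusion

For fixed $d-k\ge1$ and large degree, we found the best performance of a priority rule with each fixed look-ahead. Equation (2) explains the result. An efficient rule must see about $T_0$ nodes fall within its horizon, as many as a blind rule must remove itself. Look-ahead only determines how many of them a single seed can account for.

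The limits are approached very slowly, so Theorem 2 does not conflict with the experiments of [9] at small degree. We have not determined the exact asymptotics of WEAK-NEIGHBOR for $r\ge3$, and we have not treated fixed $k$. For $L\ge2$, our rules see the avalanche of a node and not its whole ball of radius $L$. It would be interesting to know whether the rest of the ball helps.

## Appendix A: Proofs

### 1. Proof of Lemma 1

Friedman [14] proved that, for fixed $d$, all nontrivial eigenvalues have modulus at most $2\sqrt{d-1}+o_N(1)$ with probability $1-o_N(1)$. With the expander mixing lemma this gives (a).

For the other parts we use an unconditioned uniform pairing. It is simple with probability bounded away from zero as $N\to\infty$, and its expected number of cycles of any fixed length is bounded [12]. In each part we bound the probability that it fails while the earlier parts hold. We use two facts.

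**(F1)** Any $t\le Nd/4$ given pairs of half-edges are all present with probability at most $(2/Nd)^t$.

**(F2)** Let $Q$ be a set of nodes determined by what has been exposed. Expose the remaining edges inside $Q$, and let $u$ be the number of half-edges of $Q$ still free. Their partners form a uniform $u$-subset of the free half-edges outside $Q$. The events that different nodes receive at least $b$ of them are therefore negatively associated [15], and counts of these events obey Chernoff bounds [16]. The number received by one node is asymptotically binomial as $N\to\infty$.

We also use the identity $(dT/N)^{r-1}=(r-1)!/d$, and the fact that there are $\exp(O(T\ln^2d))$ sets of at most $2T\ln d$ nodes.

*(b)* By (F1), the expected number of $s$-sets spanning at least $(r+1)s$ edges is at most $[(eN/s)(eds/N)^{r+1}]^s$. The bracket is $O(d^{-1/(r-1)}\ln^rd)$.

*(c)* Apply (F2) with $Q=A$. By (a), $u=d|A|(1-O(d^{-1/2}))$. The expected sizes of $\Gamma_{r-1}(A)$ and $\Gamma_r(A)$ are then $(y^{r-1}+O(\delta))N/d$ and $O(\delta)N/d$. A deviation of $\delta N/d$ has probability at most $2\exp(-\delta^3N/d)$. This beats the number of sets, since $T=O(\delta^4)N/d$.

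Next expose the free half-edges of $\Gamma=\Gamma_{r-1}(A)$ one by one. Each lands in $\Gamma$ with probability at most $2|\Gamma|/N$. So the number of edges in $\Gamma$ is dominated by a binomial variable of mean $2d|\Gamma|^2/N$. It exceeds $C(1+y)^{2r}N/d$ with probability at most $e^{-N/d}$.

*(d)* Let $n=|A\setminus S|$. For each node of $A\setminus S$ choose $r$ edges to earlier nodes, including an edge to $X$ for each of the $t$ special nodes. These $rn$ edges are distinct. By (F1), the expected number of such structures is at most

$$\Big(\frac{eN}m\Big)^m\Big(\frac{eN}n\Big)^n4^s\,s^{rn}\Big(\frac xs\Big)^t\Big(\frac{2d}N\Big)^{rn}\le\Big(\frac{eN}m\Big)^m(2y)^{Cs}\Big(\frac xs\Big)^t.\tag{5}$$

Here $4^s$ counts the choices of $X$ and of the special nodes, and we used $Ns^{r-1}(d/N)^r=(r-1)!\,y^{r-1}$. If (d) fails with a larger constant, then (5) is at most $e^{-s}$. We sum over the polynomially many values of the parameters.

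*(e)* Let $A$ be the deleted set, suppose it is not the whole graph, and write $|A|=s=yT$. By (a), at least $(d/2)s(N-s)/N$ edges leave $A$. Since $A$ is closed, this forces $s<2rN/d$.

In that range the count (5) remains valid with $t=0$ and $m=m_0$. Condition on its $rn$ edges and apply (F2) to $A$. By (a), $u\ge ds/2$. Each outside node then receives at least $r$ half-edges with probability at least $c(ds/N)^r$. So $A$ is closed with probability at most $\exp(-cy^rT)$. The total exponent is
$$5T\ell+CyT\ln(2y)-cy^rT,$$
which is below $-T$ for $y\ge\ell$.

*(f)* Put $\lambda=\min(y,1)^{r-1}$ and expose the edges at $A$. By (c), at least $\lambda N/(2d)$ core nodes have degree $k$. Choose disjoint sets $K_0,\dots,K_{L-1}$ of them with $|K_h|=2^{-h-2}\lambda N/d$. Let $K_L$ be the set of core nodes of degree $d$, so that $|K_L|\ge N/2$. Define
$$b_h=\lceil\ell_{L+1-h}\rceil\ \ (1\le h<L),\qquad P_h=b_1\cdots b_h,\qquad b_L=\lceil j(y)/P_{L-1}\rceil .$$
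Since $P_{L-1}\le\ell_2^2$ and $c\ln d/\ell_2\le j(y)\le\ln d$, we have $P_L=(1+o(1))j(y)$. Also $\min_hb_h\to\infty$, $\ln b_1\le\ell+1$, and $\ln b_h\le b_{h-1}+1$ for $h\ge2$.

Let $Q_0=K_0$. At stage $h=1,\dots,L$, apply (F2) to $Q_{h-1}$, and let $Q_h$ be the set of nodes of $K_h$ that receive at least $b_h$ half-edges.

Every exposed edge meets $B=A\cup K_0\cup\dots\cup K_{L-1}$, and $|B|\le N/d$. By (a), the numbers $d_B(v)$ of neighbors in $B$ satisfy $\sum_v(d_B(v)-d|B|/N)^2\le4d|B|$. So only $O(N/d^2)$ nodes have more than $d/4$ neighbors in $B$. If $|Q_{h-1}|\ge Nd^{-3/2}$, it follows that $d|Q_{h-1}|/2\le u\le N$. Also, at least half of the nodes of $K_h$ have at least $3d/4$ free half-edges. Each of these joins $Q_h$ with probability at least
$$\big(c\,d|Q_{h-1}|/(Nb_h)\big)^{b_h}.$$

Set $\kappa_0=\ln(4/\lambda)$ and $\kappa_h=b_h(\kappa_{h-1}+\ln b_h+C)+\ln(2^{h+4}/\lambda)$. Dividing by $P_h$ and summing gives
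$$\frac{\kappa_h}{P_h}=\kappa_0+\sum_{i=1}^h\left(\frac{\ln b_i+C}{P_{i-1}}+\frac{\ln(2^{i+4}/\lambda)}{P_i}\right)\le\ell+O(1)+(1+o(1))\ln\frac1\lambda .$$
Hence $\kappa_h=O(\ell_2^3)$ for $h<L$, and $\kappa_L\le(1-\varepsilon/2)\ln(N/T)$. Chernoff's bound now gives, inductively,
$$|Q_h|\ge e^{-\kappa_h}N/d\quad(h<L),\qquad |Q_L|\ge e^{-\kappa_L}N.$$
All these lower bounds exceed $Td^{c\varepsilon}$. So each stage fails with probability at most $\exp(-Td^{c\varepsilon}/4)$, which beats the number of sets $A$.

Only $o_N(N)$ nodes lie within distance $L$ of a cycle of length at most $2L$. Take any other $v\in Q_L$. It reaches at least $P_L\ge j(y)$ distinct nodes of $Q_0$ along paths of $L$ nodes of degree $k$. All of these lie in $V_1\cup\dots\cup V_L$.

*(g)* Let $A$ be the ordered set, and let $X$ consist of $\delta T$ offending members. Expose the edges at $A\setminus X$, and then the free half-edges at $X$ one by one. Call one of the latter steps a *collision* if it lands on a node outside $A$ that already has an exposed edge.

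Whatever the order of $A$, a node outside $A$ is counted by at most as many members of $X$ as it has collisions. Nodes inside $A$ are counted $O(T)$ times in total, by (b). Since $\mu\delta\ge d^{1/3}$, there are at least $9\mu\delta T$ collisions.

Each of the at most $d\delta T$ steps is a collision with probability at most $4\mu/d$. So this event has probability at most $e^{-\mu\delta T}$, which beats the $\exp(O(T\ln d))$ choices of $A$ and $X$. ∎

### 2. Proof of Lemma 2

All runs below, including barred ones, are stopped as in the lemma. They doom at most $\Lambda T+o_N(N)$ nodes. On a typical graph they mark at most $C\Lambda^{r-1}N/d$ nodes, by (c) applied to the doomed set.

Let $q_i$ be the probability, given the record, that probe $i$ lands on a critical node. Let $p_i$ be the fraction of the other free half-edges that belong to critical nodes. The process $\Delta-Z-\sum q_i$ is a martingale with at most $Nd$ increments, each bounded by $1$. Its maximum modulus therefore has expectation $o_N(N)$. It remains to evaluate $\sum p_i$ and to bound $\mathbb E\sum|q_i-p_i|$.

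*The unbiased drift.* Let the graph be typical, and let $A$ be the opened set at probe $i$. Up to $d+1$ exceptions, the critical nodes are those of $\Gamma_{r-1}(A)\setminus\Gamma_r(A)$. So (c) gives $p_i=(y^{r-1}+O(\delta))/d$.

By (b), the set $A$ meets $dyT-O(\Lambda T)$ edges. At most $dY$ of them were exposed by selections, and the rest by probes. Thus $y=i/(dT)+O(Y/T+\Lambda/d)$. Summing over the probes gives, at all times,

$$\sum p_i=Ty^r/r+O\big(\Lambda^r(Y+\delta T)\big).\tag{6}$$

*The switching.* Let $\Omega$ be the set of simple pairings. Consider a record $H$ after which the half-edge $\alpha$, at node $w$, is probed. Let $F$ be the set of other free half-edges, and let $K\subseteq F$ consist of those at critical nodes.

Take $G\in\Omega$ producing $H$, and take $\gamma\in F$, at node $w'$. Let $\beta$ and $\gamma'$ be the partners of $\alpha$ and $\gamma$. Form $G'$ by replacing $\alpha\beta,\ \gamma\gamma'$ with the *new edges* $\alpha\gamma,\ \beta\gamma'$. If $\gamma=\beta$, put $G'=G$. Call the triple $(G,\alpha,\gamma)$ *stable* if $G'$ is simple and also produces $H$.

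For fixed $H$, the map $(G,\alpha,\gamma)\mapsto(G',\alpha,\beta)$ is an involution on stable triples. It exchanges the conditions $\beta\in K$ and $\gamma\in K$. Among all triples for $H$, these two conditions hold in proportions $q_i$ and $p_i$.

Give each triple weight $2/(Nd|\Omega|)$. Since $|F|\ge Nd/2$, the quantity $\mathbb E\sum|q_i-p_i|$ is at most the total weight of the unstable triples with $\beta\in K$ or $\gamma\in K$. Note that $(G,\alpha)$ determines $H$, and that $(G',\alpha,\beta)$ determines the triple.

*Discarded triples.* First discard the triples in which $w$ and $w'$ are within distance $2L+3$ in $G$. For the rest, $G'$ is simple. Then discard those in which $G$ or $G'$ is atypical. The weight discarded so far is $o_N(N)$.

Call a neighbor $x$ of a node $z$ *close* if $x$ is doomed, or if $x$ is critical and the edge $zx$ is unexposed. A close neighbor stays close as a run proceeds. Call $z$ *heavy* if it has more than $D$ close neighbors. We also discard the triples with $\gamma\in K$ in which $w$ or $w'$ is heavy in $G$ at $H$.

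All close neighbors of $w$ are doomed by the end of its turn. So by (b), at most $C\Lambda T/D$ nodes are heavy during their turn. Each makes at most $d$ probes, and $|K|\le C\Lambda^{r-1}N$. The triples with $w$ heavy thus weigh at most $C\Lambda^rT/D$.

Now let $A$ be the doomed set at $H$. A heavy critical node either lies in $\Gamma_r(A)$, or lies in $\Gamma_{r-1}(A)$ and has at least $D/2$ neighbors there. By (c) there are at most $C(\delta+\Lambda^{2r}/D)N/d$ such nodes. There are at most $2\Lambda Td$ probes. So the triples with $w'$ heavy weigh at most $C\Lambda T(\delta+\Lambda^{2r}/D)$.

*The remaining triples.* We count these for a fixed typical $G'$. Every edge exposed in $H$ belongs to $G'$. So the run on $G'$ can leave $H$ only at a selection, by choosing a higher-ranked view that is absent from $G$. That view contains a new edge $e$. Let $f$ be the other new edge. The pair $(e,f)$ determines the triple up to eight possibilities.

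*Case 1: $f$ has an endpoint that is marked at $H$.* The edge $e$ meets an inner node of the run on $G'$, so it has at most $dY$ choices. Given $e$, run the process on $G'$ with all views containing $e$ barred. This run either reproduces $H$, or leaves it by choosing a view containing $f$. Either way it marks an endpoint of $f$. The run depends only on $G'$ and $e$, so $f$ has at most $C\Lambda^{r-1}N$ choices. This case weighs at most $C\Lambda^{r-1}Y$.

*Case 2: $f$ has no such endpoint.* Since $w$ is doomed, we must have $f=\beta\gamma'$ and $\beta\notin K$. Hence $e=\alpha\gamma$ and $\gamma\in K$. Let $z$ be an endpoint of $e$ that is inner in the chosen view, and let $z'$ be the other endpoint. There are at most $Y$ choices of $z$.

Run the process on $G'$, barring all views in which $z$ is inner. No view of $H$ is barred, because $z$ still has a free half-edge at $H$. If this run leaves $H$ by choosing a view containing $f$, then $e$ has at most $d$ choices and $f$ at most $C\Lambda^{r-1}N$, as in Case 1.

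Otherwise, let $\tau$ be the last time in this run at which $z$ has at most $D+1$ close neighbors. Along $H$ it has at most $D+1$, since it is not heavy in $G$ and only one of its edges has changed. Two possibilities remain.

- The run reproduces $H$. Then $z'$ is close to $z$ at $H$, and hence at time $\tau$.
- The run leaves $H$ by choosing a view that contains $e$ but not $f$. Then $z'$ is inner in that view. It is the only inner neighbor of $z$ there, since a second one would give a path of length less than $2L$ from $z$ to $z'$ in $G$. So either $z'$ is close to $z$ at time $\tau$, or it is the unique inner neighbor of $z$ in the view selected immediately after $\tau$.

Thus $z'$ has at most $D+2$ choices, while $f$ has at most $Nd$. Case 2 weighs at most $C(\Lambda^{r-1}+D)Y$.

Adding all the weights gives
$$\mathbb E\sum_i|q_i-p_i|\le C\Lambda^{2r+1}\Big(DY+\frac TD+\delta T\Big)+o_N(N).$$
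Together with (6) and the martingale estimate, this proves the lemma. ∎
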